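\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Luk}{\textnormal{\L}\forall}
\newcommand{\RPL}{\textnormal{RPL}\forall}
\newcommand{\GL}{\textnormal{G\L}\forall}
\newcommand{\Gn}[1]{\textnormal{G}^{#1}\textnormal{\L}\forall}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\sL}{\mathsf{l}}
\newcommand{\sR}{\mathsf{r}}
\DeclareMathOperator{\Cl}{Cl}

\begin{document}

\title[A direct translation into the repetition-free calculus]
{A direct translation into the repetition-free hypersequent calculus
for first-order rational Pavelka logic}
\author{Claude}
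\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\bf Abstract. }
We give a short proof of Gerasimov's theorem that his repetition-free
calculus $\Gn3$ for first-order rational Pavelka logic proves every
hypersequent provable in his cumulative calculus $\Gn1$.
A single induction on the given proof tree translates it without increasing
its height or its number of inferences, and no rule has to be shown
invertible or admissible beforehand.
The same induction covers the noncumulative calculus $\Gn2$ and yields the
height-preserving invertibility of the rules of $\Gn3$.
We also deduce Gerasimov's theorem on fair proof search tactics and his
mid-hypersequent theorem for hypersequents of prenex formulas.
\end{quote}
}

\section{Introduction}

First-order rational Pavelka logic $\RPL$ results from adding rational truth
constants to first-order infinite-valued {\L}ukasiewicz logic $\Luk$
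\cite{Hajek}.
Baaz and Metcalfe \cite{BM} gave a hypersequent calculus $\GL$ for $\Luk$.
To make bottom-up proof search practicable, Gerasimov devised three calculi for
$\RPL$ that have no structural rules: the cumulative calculus $\Gn1$ and its
noncumulative variant $\Gn2$ in \cite{G17}, and the repetition-free calculus
$\Gn3$ in \cite{G18} (see also the journal article \cite{G20}).

The main theorem of \cite{G18}, Theorem~2 there, says that nothing is lost in
passing to the last calculus:
\emph{every $\Gn1$-provable hypersequent is $\Gn3$-provable}.
Its proof (Lemmas 3--6 in \cite{G18}) has four stages.
First, external weakening, splitting, and the insertion of an atom on both
sides of a sequent are shown to be admissible with preservation of height.
Second, height-preserving invertibility is proved rule by rule.
Third, another induction gives the admissibility of external contraction.
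Fourth, the rules of $\Gn1$ are assembled from these pieces.
The argument is used again in \cite[Theorem~5]{G18b}, and we are not aware of
a different one.

Here we dispense with all four stages.
With a hypersequent $\cK$ we associate a set $\Cl(\cK)$ of sequents,
generated from those of $\cK$ by two operations, and we show that a proof of
\emph{any} hypersequent contained in $\Cl(\cK)$ translates into a
$\Gn3$-proof of $\cK$.
In this form the assertion admits a direct induction, whose step has the same
two cases for all rules: the lowest inference is either skipped or carried out
once in $\cK$.
Invertibility and contraction then come out as special cases.

The calculi, and the results that we reprove, are Gerasimov's.
Our tools also have precedents.
The uniform notation with signed formulas follows Smullyan \cite{Smullyan}.
The first of our two operations passes from a single premise of a rule to its
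conclusion, as is done in refutation calculi (see the survey \cite{GPS}).
The second cancels a variable, as the density rule does
\cite[Section~4.5]{MOG}; the connection of that rule with $\Gn3$ is explained
in \cite{G18,G18b}.
Following a formula occurrence up a derivation is a familiar way of proving
inversion lemmas, and a similar device appears in \cite[Lemma~3]{G18}.
We apply it to derivations of single sequents in $\Cl(\cK)$, where there are
no eigenvariable conditions to maintain.

Section~\ref{Sec:Calculi} recalls the calculi.
Section~\ref{Sec:Main} contains the whole proof of the main theorem.
Sections~\ref{Sec:Tactics} and~\ref{Sec:Mid} apply the translation to proof
search tactics and to mid-hypersequent proofs.
We close the present section with syntax and semantics.

Fix a signature containing a countably infinite set of constants called
\emph{parameters}.
\emph{$\RPL$-formulas} are built by $\to$, $\forall$, $\exists$ from atomic
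ones, namely $P(t_1,\dots,t_n)$ and the truth constants $\bar r$ for rational
$r\in[0,1]$.
There are also countably infinite sets of \emph{semipropositional variables}
of type~1 (denoted by $\fp$) and of type~0 (denoted by $\fq$).
A \emph{formula} is an $\RPL$-formula or a semipropositional variable; the
latter counts as atomic.
A \emph{sequent} $\Gamma\Rightarrow\Delta$ is a pair of finite multisets of
formulas; it is \emph{atomic} if all its members are.
A \emph{hypersequent} $S_1\mid\dots\mid S_n$ is a finite multiset of sequents.

Only the values of atomic formulas will be needed.
An \emph{hs-interpretation} $M$ interprets function symbols as usual,
predicate symbols by $[0,1]$-valued functions, $\bar r$ by $r$, each $\fp$ by
a number in $(-\infty,1]$, and each $\fq$ by a number in $[0,+\infty)$.
Together with a valuation $\nu$ of the individual variables, it gives each
atomic formula $F$ a value $|F|$.
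An atomic sequent $\Gamma\Rightarrow\Delta$ is \emph{false} under $M,\nu$ if
\begin{equation}\label{Eq:False}
 \sum_{F\in\Gamma}(|F|-1)>\sum_{F\in\Delta}(|F|-1).
\end{equation}

\section{The calculi $\Gn1$, $\Gn2$, and $\Gn3$}
\label{Sec:Calculi}

In all three calculi, a hypersequent is an \emph{axiom} if no pair $M,\nu$
makes all its atomic sequents false.

To state the rules uniformly, we identify $\Gamma\Rightarrow\Delta$ with the
multiset of \emph{signed formulas} $F^\sL$ ($F\in\Gamma$) and $F^\sR$
($F\in\Delta$).
The letters $R,S,T$ stand for sequents, possibly empty, and a comma stands for
their multiset union.
Further, $\varphi$ is a non-atomic signed formula, $A$ and $B$ are
$\RPL$-formulas, $a$ is a parameter, and $t$ is a closed term.
If $\varphi$ is $\forall xA$ or $\exists xA$ with some sign, then $\varphi[t]$
is the result of substituting $t$ for the free occurrences of $x$ in $A$,
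taken with the same sign.

The following table assigns to each $\varphi$ sequents $R_i$ and
hypersequents $\cE_i$; here $i\in\{1,2\}$ in row~2, and $i=1$ in the other
rows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\text{row} & \varphi & R_i & \cE_i\\ \hline
1 & (A\to B)^\sL & \fp^\sL & B\Rightarrow \fp,A\\
2 & (A\to B)^\sR & R_1=\varnothing,\quad R_2=(A^\sL,B^\sR) & \text{empty}\\
3 & (\forall xA)^\sR & \varphi[a] & \text{empty}\\
4 & (\exists xA)^\sL & \varphi[a] & \text{empty}\\
5 & (\forall xA)^\sL & \fp^\sL & \varphi,\fp^\sR \mid \varphi[t],\fp^\sR\\
6 & (\exists xA)^\sR & \fq^\sR & \varphi,\fq^\sL \mid \varphi[t],\fq^\sL
\end{array}
\]
Each calculus has one rule for each row.
Its conclusion is $\cG\mid S,\varphi$, with the displayed occurrence of
$\varphi$ called \emph{principal}, and its $i$th premise is as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
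 & \text{rows 1--4} & \text{rows 5, 6}\\ \hline
\Gn1 & \cG\mid S,\varphi\mid S,R_i\mid\cE_i
     & \cG\mid S,\varphi\mid S,\varphi[t]\\
\Gn2 & \cG\mid S,R_i\mid\cE_i & \cG\mid S,\varphi\mid S,\varphi[t]\\
\Gn3 & \cG\mid S,R_i\mid\cE_i & \cG\mid S,R_i\mid\cE_i
\end{array}
\]
The symbol $\fp$, $\fq$, or $a$ used in a rule, if there is one, is its
\emph{proper symbol} and must not occur in the conclusion; $t$ is its
\emph{proper term}.
Hypersequents of $\Gn1$ and $\Gn2$ contain no variables of type~0.
These are the rules of \cite{G17,G18} in different notation;
\cite[Section~2]{G18b} displays those of $\Gn1$ and $\Gn3$ in two-sided form.

Proofs are trees.
A \emph{mixed proof} may contain arbitrary hypersequents and may use the rules
of all three calculi.
We denote the height of a proof $D$ by $h(D)$, and we write $D'\preceq D$ if
$h(D')\leqslant h(D)$ and, for each row, $D'$ has no more inferences belonging
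to that row than $D$ has.

\section{The translation into $\Gn3$ and the invertibility of its rules}
\label{Sec:Main}

For a hypersequent $\cK$, let $\Cl(\cK)$ be the least set of sequents that
contains the sequents of $\cK$ and is closed under two operations:

\smallskip
\emph{fold}: for $\varphi$ in rows 1--4 and any one $i$, from $S,R_i$
(together with the sequent $\cE_1$ in row~1) obtain $S,\varphi$;

\emph{join}: for a semipropositional variable $\fs$, from $S,\fs^\sL$ and
$T,\fs^\sR$ obtain $S,T$.
\smallskip

\noindent
The \emph{contexts} $S$ and $T$ are arbitrary, and no symbol is required to be
new.
Informally, the sequents in $\Cl(\cK)$ are evidently false once all those of
$\cK$ are.
We write $\cH\subseteq\Cl(\cK)$ if every sequent of $\cH$ lies in $\Cl(\cK)$;
in this case $\Cl(\cH)\subseteq\Cl(\cK)$.

One fold, or one join of $S,R_1$ with a sequent of $\cE_1$, gives
\begin{equation}\label{Eq:Step}
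\begin{aligned}
 (S,\varphi)&\in\Cl(S,R_i\mid\cE_i) &&\text{in all rows},\\
 (S,\varphi[t])&\in\Cl(S,R_1\mid\cE_1) &&\text{in rows 5 and 6}.
\end{aligned}
\end{equation}
In particular, if $\cK'$ is a premise of a $\Gn3$-inference with conclusion
$\cK$, then
\begin{equation}\label{Eq:Mono}
 \Cl(\cK)\subseteq\Cl(\cK').
\end{equation}

A \emph{renaming} is a map $\sigma$, not necessarily injective, that sends
parameters to parameters and semipropositional variables to semipropositional
variables of the same type.
The result of applying it throughout $\cH$ is written $\cH\sigma$.

\begin{lemma}\label{Lem:Axiom}
If $\cH$ is an axiom, $\sigma$ is a renaming, and
$\cH\sigma\subseteq\Cl(\cK)$, then $\cK$ is an axiom.
\end{lemma}

\begin{proof}
The result of a fold is non-atomic, and so is the result of a join with a
non-atomic argument.
Hence the atomic sequents of $\Cl(\cK)$ arise from those of $\cK$ by joins
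alone.
A join of two false atomic sequents is false: add the two inequalities
\eqref{Eq:False} and cancel $|\fs|-1$.
Thus a pair $M,\nu$ falsifying all atomic sequents of $\cK$ would falsify all
those of $\cH\sigma$.
By interpreting each parameter and semipropositional variable $e$ as $M$
interprets $\sigma(e)$, we would then falsify all atomic sequents of $\cH$.
\end{proof}

The next lemma says that a formula in a sequent of $\Cl(\cK)$ either has been
decomposed already or is still available in $\cK$.

\begin{lemma}\label{Lem:Trace}
If $(S,\varphi)\in\Cl(\cK)$, then at least one of the following holds:

\textnormal{(a)} $\varphi$ belongs to rows \textnormal{1--4}, and
$(S,R_i\mid\cE_i)\subseteq\Cl(\cK)$ for some $i$ and some choice of the symbol
$\fp$ or $a$, if the row has one;

\textnormal{(b)} $\cK$ contains a sequent $T,\varphi$ such that
$(S,R)\in\Cl(\cK\mid T,R)$ for every sequent~$R$.
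\end{lemma}

\begin{proof}
Take a tree of folds and joins that derives $S,\varphi$ from sequents of $\cK$.
Follow the displayed occurrence of $\varphi$ up from the root for as long as it
is inherited from the context of an argument.
This path ends at a sequent $T,\varphi$ that is either a leaf or the result of
a fold creating the occurrence.
Replace the occurrence by $R$ all along the path.
Since contexts are arbitrary, the operations below $T,\varphi$ remain folds and
joins, and so $(S,R)\in\Cl(\cK\mid T,R)$.

If $T,\varphi$ is a leaf, this is (b).
Otherwise the arguments of the fold give
$(T,R_i\mid\cE_i)\subseteq\Cl(\cK)$, and taking $R=R_i$ yields (a).
\end{proof}

\begin{theorem}[translation]\label{Th:Transl}
Let $D$ be a mixed proof of $\cH$, let $\sigma$ be a renaming, and let
$\cH\sigma\subseteq\Cl(\cK)$.
Then $\cK$ has a $\Gn3$-proof $D'\preceq D$.
\end{theorem}

\begin{proof}
We argue by induction on $h(D)$, for all $\sigma$ and $\cK$ at once.

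1. If $\cH$ is an axiom, Lemma~\ref{Lem:Axiom} applies.

2. Otherwise, let the lowest inference of $D$ have premises $\cH_i$ with
subproofs $D_i$.
Write $\cH\sigma=(\cG\mid S,\varphi)$, where $\varphi$ is the image of the
principal occurrence; in rows 5 and~6, let $t$ be the image of the proper term.
If the inference has a proper symbol $e$, then $e$ occurs neither in $\cH$ nor
in the proper term, so we can redefine $\sigma(e)$ without changing
$\cH\sigma$ or $t$.
Hence we may form $R_i$ and $\cE_i$ for $\varphi$ and $t$ with any symbol of
the appropriate kind, and let $\sigma(e)$ be that symbol.
By the form of the premises and by \eqref{Eq:Step}, we then have
\begin{equation}\label{Eq:Prem}
 \cH_i\sigma\subseteq\Cl(\cH\sigma\mid S,R_i\mid\cE_i).
\end{equation}
Now apply Lemma~\ref{Lem:Trace} to $S,\varphi$.

2.1. If (a) holds, use the index $i$ and the symbol that it provides.
By \eqref{Eq:Prem}, $\cH_i\sigma\subseteq\Cl(\cK)$.
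The induction hypothesis gives a $\Gn3$-proof $D'\preceq D_i\preceq D$
of~$\cK$.

2.2. If (b) holds, apply the rule of $\Gn3$ backward to $\varphi$ in the
sequent $T,\varphi$ of $\cK$, using a symbol that does not occur in $\cK$ and,
in rows 5 and~6, the term $t$.
Each premise $\cK_i$ contains $T,R_i\mid\cE_i$.
By \eqref{Eq:Mono}, $\Cl(\cK_i)$ includes $\cK$ and $\cH\sigma$; so, by (b),
it also contains $S,R_i$.
By \eqref{Eq:Prem}, $\cH_i\sigma\subseteq\Cl(\cK_i)$.
The induction hypothesis gives a $\Gn3$-proof $D_i'\preceq D_i$ of each
$\cK_i$.
These proofs and the inference just made form a proof $D'\preceq D$ of $\cK$.
\end{proof}

The construction is effective: each membership in a closure that it uses comes
with an explicit tree of folds and joins, once such trees are given for
$\cH\sigma$.
Taking $\cK=\cH$ and the identity renaming, we obtain the main theorem of
\cite{G18}.

\begin{theorem}\label{Th:Main}
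Every $\Gn1$-proof or $\Gn2$-proof $D$ of a hypersequent can be transformed
into a $\Gn3$-proof $D'\preceq D$ of the same hypersequent. \qed
\end{theorem}

\noindent\textbf{Remark.}
Every $\GL$-provable hypersequent is $\Gn1$-provable \cite[Theorem~4]{G17}.
Combining this earlier result with Theorem~\ref{Th:Main}, exactly as is done
in \cite{G18}, one sees that every $\GL$-provable hypersequent is
$\Gn3$-provable.
The result of \cite{G17} is used nowhere else in this paper.

\begin{corollary}[cf.\ {\cite[Lemmas 4 and 5]{G18}}]\label{Cor:Inv}
Let $D$ be a $\Gn3$-proof of $\cH$.
Suppose that $\cK$ is a premise of a $\Gn3$-inference with conclusion $\cH$,
or that every sequent of $\cH$ occurs at least once in $\cK$.
Then $\cK$ has a $\Gn3$-proof $D'\preceq D$.
Thus all rules of $\Gn3$ are invertible, and external weakening and contraction
are admissible, with preservation of height.
\end{corollary}

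\begin{proof}
In both cases $\cH\subseteq\Cl(\cK)$; in the first this follows from
\eqref{Eq:Mono}.
\end{proof}

\section{Constructing $\Gn3$-proofs according to fair tactics}
\label{Sec:Tactics}

We recall the notions of \cite[Section~4]{G18}.
Given a proof search tree, a \emph{tactic} $\ft$ selects an occurrence of a
non-atomic sequent member in one of its leaves, provided there is one.
A tree is \emph{constructed according to} $\ft$ if it grows from its root by
backward applications of rules of $\Gn3$ to the occurrences selected by $\ft$;
the choice of proper terms and symbols is left open.
A non-principal occurrence in a conclusion has exactly one \emph{copy} in each
premise.
The tactic is \emph{fair} if every tree obtained by continuing this process
indefinitely has the following property: on each branch, each occurrence of a
non-atomic sequent member is selected, either itself or in one of its
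successive copies.

\begin{theorem}[cf.\ {\cite[Theorem~3]{G18}}]\label{Th:Tactics}
If $\cH$ has a mixed proof and $\ft$ is a fair tactic, then $\cH$ has a
$\Gn3$-proof constructed according to $\ft$.
\end{theorem}

\begin{proof}
We run the translation of Theorem~\ref{Th:Transl}, but postpone each inference
until $\ft$ asks for it.

1. Suppose a leaf $\cK$ is equipped with a pair $(D,\sigma)$ satisfying the
hypothesis of Theorem~\ref{Th:Transl}.
Initially $\cK=\cH$, with the given proof and the identity renaming.
Repeat step 2.1 of the translation as long as possible; this lowers $h(D)$ and
does not change $\cK$.
If we arrive at an axiom, then $\cK$ is an axiom.
We call it and all nodes later built above it \emph{finished}; they are all
axioms, because backward applications keep atomic sequents.
Otherwise alternative (b) of Lemma~\ref{Lem:Trace} holds, and we \emph{mark}
the occurrence of $\varphi$ in the sequent $T,\varphi$ of $\cK$.

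2. Let $\ft$ select an occurrence in a leaf $\cK$.

2.1. If the occurrence is marked, make the inference of step 2.2 of the
translation.
Each premise receives a pair with a proof of smaller height, and we treat it as
in item~1.

2.2. If it is not marked, apply its rule with any term and any new symbol.
Suppose $\cK$ is unfinished, $\cK'$ is a premise, and $T',\varphi$ is the
sequent of $\cK'$ containing the copy of the marked occurrence.
For every $R$ we have $(T,R)\in\Cl(\cK'\mid T',R)$: either $T'=T$, or the
selected occurrence lies in $T$ and \eqref{Eq:Step} applies.
Together with \eqref{Eq:Mono}, this shows that the same pair $(D,\sigma)$
serves for $\cK'$ and that (b) holds for $\cK'$ and $T',\varphi$.
We keep the pair and mark the copy.

3. Consider a branch of the tree obtained in the limit.
By fairness, every mark on it is eventually selected, and each such selection
lowers $h(D)$.
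So the branch reaches a finished node.
By K\"onig's lemma there are only finitely many unfinished nodes.
None of them remains a leaf forever, and hence at some finite stage all leaves
are axioms.
\end{proof}

\section{The mid-hypersequent theorem for $\Gn3$}
\label{Sec:Mid}

Inferences of rows 1 and 2 are \emph{propositional}; the others are
\emph{quantifier} inferences, and $Q(D)$ denotes their number in $D$.
A \emph{mid-hypersequent} proof is a $\Gn3$-proof in which no quantifier
inference stands above a propositional one.
Read upward, it is a chain of quantifier inferences followed by a proof with
$Q=0$.
Call a hypersequent \emph{prenex} if every member of its sequents is a prenex
$\RPL$-formula or a semipropositional variable.
This property passes from a conclusion to its premises.

\begin{theorem}[{\cite[Theorem~4]{G18}}]\label{Th:Mid}
If a prenex hypersequent has a $\Gn3$-proof $D$, then it has a
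mid-hypersequent proof $\widehat D$ with $Q(\widehat D)\leqslant Q(D)$.
\end{theorem}

\begin{proof}
We use induction on $h(D)$.

1. If $D$ is a single axiom, take $\widehat D=D$.
If its lowest inference is a quantifier inference, apply the induction
hypothesis to the proof of the premise.

2. Let the lowest inference be propositional, with conclusion
$\cG\mid S,\varphi$ and with premises $\cG\mid S,R_i\mid\cE_i$ proved by $D_i$.
Being a prenex implication, $\varphi$ is quantifier-free, and so are $R_i$ and
$\cE_i$.
Hence a chain of backward quantifier inferences starting from one premise
alters only $\cG$ and $S$.
After its proper symbols are exchanged for entirely new ones (here and in any
proof above the chain), it can be performed on the conclusion and on all the
premises in parallel.
The results again form an inference by the same propositional rule.
By Corollary~\ref{Cor:Inv}, each premise retains a proof whose height and
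number of quantifier inferences are no greater than before.

For each $i$ in turn, apply the induction hypothesis to the current proof of
the $i$th premise, and perform the resulting chain in parallel.
This chain has length at most $Q(D_i)$, and from then on the $i$th premise has
a proof with $Q=0$.
After at most $\sum_i Q(D_i)=Q(D)$ quantifier inferences, all the premises,
and therefore the conclusion, have proofs with $Q=0$.
\end{proof}

\section{Conclusion}

The inclusion of $\Gn1$ and $\Gn2$ in $\Gn3$, the invertibility of the rules
of $\Gn3$, and the admissibility of external contraction are all instances of
Theorem~\ref{Th:Transl}.
The same construction gives the theorem on fair tactics and the
mid-hypersequent theorem, with no catalogue of rule permutations.
We have not revisited the remaining theorems of \cite{G18}, which concern
soundness, the equivalence of the three calculi on prenex formulas, and
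undecidability.

A question left open is whether the closure can be enlarged so as to handle
the structural rules of $\GL$, notably its mix rule.
That would give a translation from $\GL$ to $\Gn3$ that does not pass through
$\Gn1$.

\end{document}
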